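# No-harm calibration under arbitrary randomization designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear calibration makes a nonlinear covariate adjustment asymptotically no less efficient than the difference in means, provided that the experiment is completely randomized and the predictions are stable with a vanishing error process. We extend this guarantee to every design under which the unadjusted estimator has worst-case variance of order $1/N$. Given $M$ working models of dimension $d$, a randomized calibration step returns an estimator that, with high probability, equals an unbiased one. For bounded outcomes, the $N^{1/2}$-scaled standard deviation of that unbiased estimator exceeds that of the best adjustment by order $\{d(d+M)/N\}^{1/2}$. No estimator can improve this order uniformly over such designs. As a consequence, both conditions on the predictions can be dropped for any prespecified class with covering numbers $o(N)$, and for any algorithm trained on sufficiently few noisy averages. Gaussian approximations hold whenever they hold without adjustment. The method requires no sample splitting and uses only first- and second-order assignment probabilities.

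## 1 Introduction

Cohen and Fogarty (2020) showed how to give nonlinear adjustment the "do-no-harm" property that Lin (2013) proved for least squares. They use the predictions of both potential outcomes as covariates in Lin's estimator. The result is asymptotically Gaussian and at least as efficient as both the difference in means and the generalized Oaxaca-Blinder estimator of Guo and Basse (2023). Their theorem assumes complete randomization, convergence of the predictions to deterministic functions, and a negligible interaction between prediction error and assignment. These conditions remain in use; see Wang and Chan (2026).

Later work has relaxed them in two ways. One keeps the model simple and allows a general design. Building on Middleton (2018), Chang (2023) obtains no-harm and optimal estimators for complex experiments, using parametric models of fixed dimension. The other allows complex models and exploits a particular design. Lei and Ding (2021) and Lu, Yang and Wang (2023) treat many covariates under complete randomization. Conditional cross-fitting (Lu et al., 2025; An et al., 2026) uses folds with conditionally independent assignments. Chiba and Morikawa (2026) control the remainder design by design. Li and Zhao (2026) allow nonconvergent learners when each assignment has positive probability given its predecessors. A general design need not offer any such structure: the assignments of a few units can determine all the others. It has therefore been unclear how much adjustment is possible when one knows only that the unadjusted estimator behaves well.

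We determine this for libraries of convex working models. Theorem 1 is a finite-sample oracle inequality for every design and population, without rank, leverage or uniqueness conditions. Theorem 2 is the resulting no-harm theorem, and it includes the setting of Cohen and Fogarty as a special case. Theorem 3 is a matching lower bound for all estimators. Together, Theorems 1 and 3 show that the best of $M$ models of dimension $d$ can be matched uniformly over designs and libraries **if and only if $d(d+M)=o(N)$**.

Our procedure adds a little randomness to the fit, which makes it nearly independent of the assignment. This idea comes from adaptive data analysis (Dwork et al., 2015) and replicable learning (Impagliazzo et al., 2022; Kalavasis et al., 2023). The selection weights are the 1.5-entmax weights of Peters et al. (2019), and dimension-free smoothness of selection rules was studied by Epasto et al. (2020). Choosing an adjustment to minimize estimated variance follows Rubin and van der Laan (2008), Middleton (2018) and Chang (2023). What is new here is that second moments of the design suffice to decouple the fit from the assignment, and that they do so at the optimal rate.

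## 2 Notation and review

### 2.1 Notation for general designs

There are $N$ units with fixed potential outcomes $y_i(0),y_i(1)$ and covariates $x_i$. The assignment $Z\in\{0,1\}^N$ has any distribution with $\pi_{iz}=P(Z_i=z)>0$. Index vectors in $\mathbb R^{2N}$ by $a=(i,z)$, and put
$$
y_{i1}=y_i(1),\qquad y_{i0}=-y_i(0),\qquad \xi_{iz}=\frac{1\{Z_i=z\}}{\pi_{iz}}-1 .
$$
The sample average treatment effect is $\tau=N^{-1}\sum_a y_a$. An adjustment $f\in\mathbb R^{2N}$ gives the estimator
$$
\hat\tau(f)=N^{-1}\sum_a\{f_a+(1+\xi_a)(y_a-f_a)\}=\tau+N^{-1}\xi^\top(y-f).
$$
Thus $\hat\tau(0)$ is the Horvitz-Thompson estimator. Under complete randomization it is the difference in means. Under the same design, prediction-unbiased fits $f_{i1}=\hat\mu_1(x_i)$ and $f_{i0}=-\hat\mu_0(x_i)$ give the generalized Oaxaca-Blinder estimator.

Let $\Omega=\operatorname{cov}(\xi)$, which is known, and let $K$ be its largest eigenvalue. Define
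$$
\langle f,g\rangle=N^{-1}f^\top\Omega g,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_N^2=N^{-1}\sum_a f_a^2 .
$$
Then $\|f\|\le K^{1/2}\|f\|_N$. For fixed $f$, the variable $N^{1/2}\{\hat\tau(f)-\tau\}$ has mean zero and standard deviation $\|y-f\|$.

Vectors at distance zero give the same estimator almost surely. Identifying them yields a Euclidean space. Projections, distances and standard Gaussian vectors refer to this space unless another norm is named. We write $[f]_B$ for $f$ with its entries clipped to $[-B,B]$, and $\circ$ for the entrywise product.

Finally, with $W_1$ denoting the Wasserstein distance, let
$$
\gamma=\sup_{\|r\|_\infty\le1}W_1\big\{N^{-1/2}\xi^\top r,\ \mathcal N(0,\|r\|^2)\big\}.
$$
We use $d_{BL}$ for the distance between laws defined by 1-Lipschitz test functions with values in $[0,1]$.

### 2.2 The calibrated estimator

Let $\hat H=(\hat h_1,\ldots,\hat h_q)$ be a matrix of fitted adjustments, with $q$ fixed. Calibration seeks a good adjustment of the form $\hat Hb$. Our asymptotic statements use the following conditions.

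**Assumption 1 (Bounded worst-case variance).** $K=O(1)$.

**Assumption 2 (Uniform square integrability).** Whenever $B_N\to\infty$, we have $\|y-[y]_{B_N}\|_N\to0$ and $\|\hat h_l-[\hat h_l]_{B_N}\|_N=o_p(1)$ for each $l$.

**Assumption 3 (Normality without adjustment).** $\gamma\to0$.

Assumption 1 says exactly that $\operatorname{var}\{\hat\tau(0)\}=O(1/N)$ uniformly over $\|y\|_N\le1$. It holds if the $\pi_{iz}$ are bounded away from zero and $\operatorname{cov}(Z)$ has bounded eigenvalues. Examples include complete, stratified and paired randomization, and clusters of bounded size. They also include rerandomization with acceptance probability bounded below, and the Gram-Schmidt walk with fixed robustness parameter (Harshaw et al., 2024).

Given Assumption 1, Assumption 3 says that $\hat\tau(0)$ obeys a central limit theorem for every bounded sequence of populations. We use it only for Gaussian approximations. Complete randomization with a nondegenerate treated fraction satisfies it (Li and Ding, 2017).

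For the estimator of Cohen and Fogarty, take two columns equal to $\hat\mu_0(x_i)$ and $\hat\mu_1(x_i)$ at the coordinates $(i,1)$, and zero elsewhere. Under complete randomization, $\xi_{i0}$ is a constant multiple of $\xi_{i1}$, and $\sum_i\xi_{i1}=0$. These two columns therefore span all arm-specific affine combinations of the predictions, up to vectors of norm zero. If $\dot H$ is the deterministic approximation to $\hat H$, their estimator $\hat\tau_{cal}$ has scaled asymptotic standard deviation $\lim_N\min_b\|y-\dot Hb\|$.

## 3 Randomized calibration

A *working model* is a linear subspace of $\mathbb R^{2N}$, or a compact convex set containing zero. Fix models $C_1,\ldots,C_M$, each spanning a space of dimension at most $d\ge1$. They may depend arbitrarily on the covariates and the design. For instance, $C_j$ may consist of all calibrations of the $j$th pair of prediction functions. Let $\Pi_j$ be the projection onto the span of $C_j$, and let $\Pi$ be the projection onto the span of all the models.

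For losses $\ell\in\mathbb R^M$ and $T>0$, define a probability vector by
$$
p_j(\ell;T)=\frac{(t-\ell_j)_+^2}{T^2},\qquad\text{where } t \text{ solves }\ \sum_j(t-\ell_j)_+^2=T^2 .
$$

**Algorithm 1.** Choose a clipping level $B>0$ and a tolerance $\epsilon>0$.

1. Form the observable vectors $\hat y=(1+\xi)\circ[y]_B$ and $\hat u=\Pi\hat y$. Let $\hat r_j$ be the distance from $\hat u$ to $C_j$, and put $\hat r=\min_j\hat r_j$.
2. Draw $J$ with probabilities $p\{(\hat r_1^2,\ldots,\hat r_M^2);\ \epsilon(\hat r+\epsilon)\}$.
3. Draw a standard Gaussian vector $G$ in the span of $C_J$. Let $\hat f$ be the point of $C_J$ nearest to $\Pi_J\hat u+\epsilon d^{-1/2}G$. Among equivalent points, take the one of least $\|\cdot\|_N$.

Return $\hat\tau_{rc}=\hat\tau(\hat f)$.

Clipping affects only the choice of adjustment. The final estimator uses the original outcomes of all units. Write
$$
\sigma_*=\min_j\min_{f\in C_j}\|y-f\|,\qquad t_B=\|y-[y]_B\|,\qquad \rho=KB\left\{\frac{d(d+M)}{N}\right\}^{1/2}.
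$$
Since the models contain zero, $\sigma_*$ is at most the unadjusted standard deviation $\|y\|$.

**Theorem 1.** *For every design, population and $B,\epsilon>0$, there is a random vector $f^\circ\in\bigcup_jC_j$, defined on an extension of the probability space and independent of $Z$, such that*
$$
P(\hat f\ne f^\circ)\le\frac{23\rho}{\epsilon}.\tag{1}
$$
*The estimator $\hat\tau(f^\circ)$ is unbiased and satisfies*
$$
\big[N\operatorname{var}\{\hat\tau(f^\circ)\}\big]^{1/2}=\big(E\|y-f^\circ\|^2\big)^{1/2}\le\sigma_*+2\epsilon+2t_B.\tag{2}
$$
*If all the models lie in $[-S,S]^{2N}$, then also*
$$
d_{BL}\big\{N^{1/2}(\hat\tau_{rc}-\tau),\ \mathcal N(0,\sigma_*^2)\big\}\le\frac{23\rho}{\epsilon}+2\epsilon+2t_B+(B+S)\gamma.\tag{3}
$$

For outcomes bounded by $B$, take $\epsilon=23\rho/\delta$. With probability at least $1-\delta$, the reported estimator then equals an unbiased estimator with scaled standard deviation at most $\sigma_*+46\rho/\delta$.

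For uniformly square integrable outcomes, suppose that $K=O(1)$ and $d(d+M)=o(N)$. Let $B$ grow slowly enough that $\rho\to0$, and take $\epsilon=\rho^{1/2}$. All the remainders in (1) and (2) then vanish. The models may be misspecified, collinear or exactly tied, and individual units may have leverage one.

## 4 Calibration and non-inferiority for fitted predictions

We now return to the fitted matrix $\hat H$.

**Assumption 4 (Admissible fits).** One of the following holds, and the analyst knows which.

**(a) Stable fits.** There is a deterministic $\dot H$ such that, for each $l$,
$$
\|\hat h_l-\dot h_l\|_N=o_p(1),\qquad N^{-1/2}\xi^\top(\hat h_l-\dot h_l)=o_p(1).
$$
The eigenvalues of the matrix $(\langle\dot h_l,\dot h_{l'}\rangle)_{l,l'}$ are bounded away from zero.

**(b) Arbitrary fits from a class.** With probability tending to one, $\hat H$ belongs to a prespecified class $\mathcal H_N$. For each fixed positive integer $k$, the clipped class $\{[H]_k:H\in\mathcal H_N\}$ has a $1/k$-net of size $o(N)$. Distance here is the maximum over columns of $\|\cdot\|_N$.

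**(c) Arbitrary algorithms using noisy averages.** The algorithm producing $\hat H$ sees the covariates and its own random seed. It accesses assignments and outcomes only through $m$ adaptively chosen queries. A query is a list of functions $\phi_a$ with $N^{-1}\sum_a\phi_a(y_a)^2\le1$. Its answer is $N^{-1}\sum_a(1+\xi_a)\phi_a(y_a)$ plus independent $\mathcal N(0,\nu^2)$ noise. The number of queries satisfies $m=o(N\nu^2)$.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold. There is an adjustment $\hat f$, computed from the observed data and auxiliary randomness, and a vector $f^\circ$ independent of $Z$, such that*
$$
\hat\tau(\hat f)=\hat\tau(f^\circ)+o_p(N^{-1/2}).
$$
*The conditional standard deviation $\sigma_N=\|y-f^\circ\|$ satisfies*
$$
\sigma_N\le\|y-\hat Hb_N\|+o_p(1)\quad\text{for every, possibly random, } b_N=O_p(1).\tag{4}
$$
*In particular, $\sigma_N\le\|y\|+o_p(1)$.*

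*If Assumption 3 also holds, the $W_1$ distance between $\mathcal N(0,\sigma_N^2)$ and the conditional law of $N^{1/2}\{\hat\tau(f^\circ)-\tau\}$ given $f^\circ$ tends to zero. In cases (a) and (b), there is then a deterministic $s_N\le\|y\|$ such that $\sigma_N-s_N=o_p(1)$ and*
$$
d_{BL}\big[N^{1/2}\{\hat\tau(\hat f)-\tau\},\ \mathcal N(0,s_N^2)\big]\to0 .
$$

The estimators are specified in the proof. Cases (b) and (c) use Algorithm 1.

The hypotheses of Cohen and Fogarty, including the nonsingularity condition in their appendix, imply Assumptions 1–3 and 4(a). In their setting, $s_N$ converges to the asymptotic standard deviation of $\hat\tau_{cal}$. Case (a) is a short extension of their argument and is close to the optimal imputed estimator of Chang (2023). Cases (b) and (c) are the substantive additions, since neither assumes stability, an error process condition or nonsingularity.

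Case (b) includes every prespecified class satisfying the entropy condition of Guo and Basse (2023). That condition forces the covering number at each fixed radius to be bounded, whereas we allow $o(N)$. Case (b) also includes Hölder balls of any positive smoothness on a fixed compact cube, even when their entropy integral diverges. It includes VC-subgraph classes of index $o(\log N)$ as well, since their clipped covering numbers are $N^{o(1)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). In this case the estimator depends on the class and not on the member selected. Hence (4) holds even if an oracle chooses $\hat H$, subject to Assumption 2.

Case (c) is a version of the statistical query model of Kearns (1998). It covers noisy gradient methods for nonconvex objectives, whether or not they converge.

It also covers logistic regression with $d=o(N^{1/2})$ covariates. To see this, consider one arm, with outcomes in $[0,1]$, and normalize the covariate matrix so that $X^\top X=NI_d$. Suppose that the population logistic fit $\dot\mu=\operatorname{expit}(X\dot\beta)$ has $\|\dot\beta\|_2=O(1)$. Query the $d$ coordinates of $\theta=X^\top y(1)/N$ with $\nu^2=N^{-1/2}$, obtaining $\hat\theta$. Put $\lambda^2=d/N^{1/2}$ and solve the ridge-penalized score equation
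$$
N^{-1}X^\top\hat\mu+\lambda\hat\beta=\hat\theta,\qquad \hat\mu=\operatorname{expit}(X\hat\beta).
$$
Condition (c) holds. Subtract the population score equation and multiply by $\hat\beta-\dot\beta$. Because expit is increasing and $1/4$-Lipschitz,
$$
4\|\hat\mu-\dot\mu\|_N^2\le\frac{\|\hat\theta-\theta-\lambda\dot\beta\|_2^2}{4\lambda}=O_p(\lambda).
$$
Doing this in both arms, Theorem 2 matches every bounded calibration of the population logistic fits, under every design satisfying Assumption 1.

## 5 The limits of calibration

The restriction $d(d+M)=o(N)$ cannot be removed by any other procedure, even one that knows the entire assignment distribution.

**Theorem 3.** *For all positive integers $N,d,M$, there is a design with pairwise independent fair assignments, so that $K=2$, and there are subspaces $C_1,\ldots,C_M$ of dimension at most $d$, with the following property. For every estimator $\tilde\tau$, randomized or not, some $y\in\bigcup_jC_j$ with $\|y\|_\infty\le1$ satisfies*
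$$
P\left[N^{1/2}|\tilde\tau-\tau|\ge\frac1{101}\min\left\{1,\sqrt{\frac{d(d+M)}N}\right\}\right]\ge\frac1{32}.\tag{5}
$$
*If $d/N^{1/2}\to\infty$, the same holds for all large $N$ with $M=1$ and with designs that also satisfy Assumption 3.*

These populations have $\sigma_*=0$, so the oracle makes no error. For them, Theorem 1 with $B=1$ and $\epsilon=2300\rho$, together with Chebyshev's inequality, gives
$$
P(N^{1/2}|\hat\tau_{rc}-\tau|>20\epsilon)\le0.02<1/32 .
$$
When $\rho\ge1$, the unadjusted estimator already has scaled error of order one. The upper and lower bounds therefore agree in order for all $N,d,M$.

The proof also shows that, for every $c>0$ and all large $N$, there is a class of at most $cN$ bounded prediction vectors whose best member cannot be matched. Thus the size $o(N)$ in Assumption 4(b) is sharp for the efficiency conclusion of Theorem 2. Likewise, any general oracle result allowing more than $o(N^{1/2})$ covariates must use more about the design than its second moments.

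## 6 Illustrating the improvement from randomization

Ordinary calibration can do harm under Assumption 4(b), even with complete randomization and a fixed number of candidates.

Let $N$ be a power of two and treat half of the units. Set $y(0)=0$ and $y(1)=1_A$, where $|A|=N/2$. Let $w_1,\ldots,w_M$ be mutually orthogonal vectors that are $\pm1$ on $A$, vanish elsewhere and sum to zero. The binary covariates $h_j=(1_A+w_j)/2$ are equally predictive, each with population regression slope $2/3$.

An analyst selects the covariate that misclassifies the fewest treated outcomes and then applies linear calibration. With $W=2Z-1$, the selected index $\hat\jmath$ maximizes $W^\top w_j$, and
$$
N^{1/2}(\hat\tau_{cal}-\tau)=N^{-1/2}W^\top\left(\tfrac23 1_A-\tfrac13w_{\hat\jmath}\right)+o_p(1).
$$
For fixed $M$, the finite population central limit theorem gives the first two rows below, where the $G_j$ are independent standard normal variables. The third row follows from (3) with $C_j=\{bh_j:|b|\le1\}$.

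| Estimator | Limit of the scaled error | Second moment of the limit |
|---|---|---|
| Difference in means | $G_0/2$ | $1/4$ |
| Selection, then linear calibration | $G_0/3-\max_{1\le j\le M}G_j/\sqrt{18}$ | $1/9+E(\max_jG_j)^2/18$ |
| Randomized calibration | $\mathcal N(0,1/6)$ | $1/6$ |

The second limit has nonzero mean for every $M\ge2$, and its second moment is unbounded in $M$. The third row remains valid for every $M=o(N)$.

## 7 Discussion

The coupling in Theorem 1 also transfers confidence intervals. Suppose that a procedure has coverage $1-\alpha$ for each adjustment in $\bigcup_jC_j$ when that adjustment is fixed in advance. Conditioning on $f^\circ$ shows that the same procedure, applied with $\hat f$, has coverage at least $1-\alpha-23\rho/\epsilon$. Conservative intervals need not become shorter, because we minimize the variance and not an upper bound on it.

The proofs of Theorems 1 and 2 use only that $\xi$ is centered with covariance $\Omega$, and that $y_a$ is observed when $1+\xi_a\ne0$. They therefore apply to survey sampling, to contrasts among several arms, and to correctly specified exposures under interference.

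Our guarantees concern distributions, and the oracle mean squared error is unattainable in this generality. Take the design $W_x=s\chi_u(x)$ of Appendix B.3 on all $N$ units, with $y(0)=0$. For a fixed $v\ne0$, the populations $y(1)=1$ and $y(1)=\chi_v$ give identical data with probability at least $1/(2N)$, while their effects differ by one. Every estimator thus has mean squared error at least $1/(8N)$ on one of them, although a single two-dimensional model contains both.

The optimality in Theorem 3 is a worst case over designs. For particular designs, the methods cited in Section 1 accommodate larger models. The threshold for $d$ persists under Assumption 3, but we have not determined whether the threshold for $M$ does. We have not optimized the numerical constants.

# Appendix

## A Technical lemmas

We write TV for total variation distance.

**Lemma A.1.** *Suppose that $X$ has law $P_z$ given $Z=z$, and let $P^\circ$ be a fixed law on the same standard Borel space. On an extension of the probability space there is $X^\circ\sim P^\circ$, independent of $Z$, with $P(X\ne X^\circ)=E\,\mathrm{TV}(P_Z,P^\circ)$.*

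*Proof.* For each of the finitely many $z$, use a maximal coupling of $P_z$ and $P^\circ$. The conditional law of $X^\circ$ then does not depend on $z$. ∎

**Lemma A.2.** *Put $\eta=KB/N^{1/2}$. For every fixed $g$,*
$$
E\langle\hat y-[y]_B,g\rangle^2\le\eta^2\|g\|^2 .
$$
*Consequently, $E\|\Pi'(\hat y-[y]_B)\|^2\le k\eta^2$ for every fixed projection $\Pi'$ of rank at most $k$.*

*Proof.* The inner product equals $N^{-1}\xi^\top([y]_B\circ\Omega g)$. Its second moment is at most $N^{-2}KB^2g^\top\Omega^2g$, and $\Omega^2\preceq K\Omega$. For the second claim, sum over an orthonormal basis. ∎

**Lemma A.3.** *If $p_j(\ell;T)>0$, then $\ell_j\le\min_k\ell_k+T$. Moreover, let $\mathcal J$ be the union of the supports of $p(\ell;T)$ and $p(\ell';T')$. For every $c\in\mathbb R$,*
$$
\mathrm{TV}\{p(\ell;T),p(\ell';T')\}\le\frac{2}{\min(T,T')}\left[|T-T'|+\Big\{\sum_{j\in\mathcal J}(\ell_j'-\ell_j-c)^2\Big\}^{1/2}\right].
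$$

*Proof.* The threshold satisfies $t-\min_k\ell_k\le T$, which gives the first claim.

Adding a constant to all losses leaves the probabilities unchanged, so we may take $c=0$. By symmetry, assume that the thresholds satisfy $t\le t'$. Put $v_j=(t-\ell_j)_+/T$ and $v_j'=(t'-\ell_j')_+/T'$. Both are Euclidean unit vectors, and $Tv_j\le T'v_j'+|\ell_j'-\ell_j|$. Hence
$$
(v_j-v_j')_+\le\frac{v_j|T-T'|+|\ell_j'-\ell_j|}{T'} .
$$
The total variation distance is $\sum_j(v_j^2-v_j'^2)_+\le2\sum_jv_j(v_j-v_j')_+$. The Cauchy-Schwarz inequality completes the proof. ∎

**Lemma A.4.** *Let $C$ be a closed convex set in a Euclidean space, and let $\Pi_C$ be the projection onto its span. If $f_*$ is the point of $C$ nearest to $u$, then for every $e$,*
$$
-\|\Pi_Ce\|^2\le\operatorname{dist}(u+e,C)^2-\|u-f_*\|^2-\|e\|^2-2\langle e,u-f_*\rangle\le0 .
$$

*Proof.* The upper bound follows by using $f_*$ as a candidate for the nearest point to $u+e$. For $f\in C$, convexity gives $\|u-f\|^2\ge\|u-f_*\|^2+\|f-f_*\|^2$. Therefore
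$$
\|u+e-f\|^2\ge\|u-f_*\|^2+\|e\|^2+2\langle e,u-f_*\rangle+\|f-f_*\|^2-2\langle\Pi_Ce,f-f_*\rangle .
$$
The last two terms sum to at least $-\|\Pi_Ce\|^2$. ∎

**Lemma A.5.** *For an algorithm as in Assumption 4(c), there is $H^\circ$ independent of $Z$ such that $P(\hat H\ne H^\circ)\le\{Km/(4N\nu^2)\}^{1/2}$.*

*Proof.* Let $P_z$ be the law of the seed and all the answers given $Z=z$. Let $P^\circ$ be their law when $\xi$ is replaced by zero. Write $\phi^{(l)}$ for the vector $(\phi_a(y_a))_a$ of the $l$th query. The chain rule for relative entropy gives
$$
\mathrm{KL}(P^\circ\,\Vert\,P_z)=\frac1{2\nu^2}\sum_{l=1}^mE_{P^\circ}\{N^{-1}\xi(z)^\top\phi^{(l)}\}^2 .
$$
The law $P^\circ$ does not depend on $z$. Averaging over the design and exchanging expectations therefore bounds the right side by $Km/(2N\nu^2)$. Apply Pinsker's inequality, Jensen's inequality and Lemma A.1. ∎

## B Proofs of the theorems

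### B.1 Proof of Theorem 1

Consider an ideal run of Algorithm 1 in which $\hat u$ is replaced by the deterministic vector $u=\Pi[y]_B$. Let $f_j$ be the point of $C_j$ nearest to $u$, and put $r_j=\|u-f_j\|$ and $r=\min_jr_j$. Denote the ideal and actual selection probabilities by $p$ and $\hat p$. Their parameters are $T=\epsilon(r+\epsilon)$ and $\hat T=\epsilon(\hat r+\epsilon)$. By Lemma A.3,
$$
p_j>0\ \Rightarrow\ r_j\le r+\epsilon,\qquad \hat p_j>0\ \Rightarrow\ \hat r_j\le\hat r+\epsilon.\tag{6}
$$

*The selected model.* Put $e=\hat u-u$ and $g_j=(u-f_j)/r_j$, with $g_j=0$ if $r_j=0$. Define
$$
D_1^2=\sum_j\langle e,g_j\rangle^2,\qquad D_2^2=\sum_j\|\Pi_je\|^2 .
$$
The $g_j$ are deterministic and lie in the range of $\Pi$, whose dimension is at most $Md$. Lemma A.2 gives
$$
E\|e\|^2\le Md\eta^2,\qquad ED_1^2\le M\eta^2,\qquad ED_2^2\le Md\eta^2.\tag{7}
$$

Suppose that $\|e\|\le\epsilon/2$. Distances are 1-Lipschitz, so $|T-\hat T|\le\epsilon\|e\|$ and $\min(T,\hat T)\ge\epsilon(r+\epsilon)/2$. By (6), each $j$ in either support satisfies $r_j\le r+\epsilon+2\|e\|\le2(r+\epsilon)$. For these $j$, Lemma A.4 yields
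$$
\big|\hat r_j^2-r_j^2-\|e\|^2\big|\le4(r+\epsilon)|\langle e,g_j\rangle|+\|\Pi_je\|^2 .
$$
Apply Lemma A.3 with $c=\|e\|^2$ to obtain
$$
\mathrm{TV}(\hat p,p)\le\frac{4\{\epsilon\|e\|+4(r+\epsilon)D_1+D_2^2\}}{\epsilon(r+\epsilon)}\le\frac{4\|e\|+16D_1}{\epsilon}+\frac{4D_2^2}{\epsilon^2}.
$$
Since $\mathrm{TV}\le1$ and $\min(1,x^2)\le x$ for $x\ge0$,
$$
\mathrm{TV}(\hat p,p)\le(4\|e\|+16D_1+2D_2)/\epsilon .
$$
This also holds when $\|e\|>\epsilon/2$, because the right side then exceeds one. By (7),
$$
E\,\mathrm{TV}(\hat p,p)\le22\eta(Md)^{1/2}/\epsilon .
$$

*The selected adjustment.* Given $J=j$, the actual and ideal vectors projected in Step 3 are Gaussian. They have common covariance $(\epsilon^2/d)I$, and their means differ by $\Pi_je$. Their total variation distance is at most $d^{1/2}\|\Pi_je\|/(2\epsilon)$.

Let $P_z$ be the conditional law of $\hat f$ given $Z=z$, and let $P^\circ$ be the law of the ideal output. Changing first the selection probabilities and then the Gaussian means gives
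$$
\mathrm{TV}(P_Z,P^\circ)\le\mathrm{TV}(\hat p,p)+\sum_jp_j\frac{d^{1/2}\|\Pi_je\|}{2\epsilon}.
$$
The $p_j$ are deterministic and $E\|\Pi_je\|\le\eta d^{1/2}$. The expectation of the right side is thus at most
$$
\eta\{22(Md)^{1/2}+d/2\}/\epsilon\le23\rho/\epsilon .
$$
Lemma A.1 proves (1).

*The variance.* Independence of $f^\circ$ and $Z$ gives unbiasedness and the equality in (2). Let $\sigma_B$ be the distance from $[y]_B$ to $\bigcup_jC_j$. By orthogonality,
$$
\sigma_B^2=\|[y]_B-u\|^2+r^2,\qquad \|[y]_B-f_j\|^2=\|[y]_B-u\|^2+r_j^2 .
$$
Hence (6) gives $\|[y]_B-f_j\|\le\sigma_B+\epsilon$ whenever $p_j>0$.

The point of $C_j$ nearest to $\Pi_ju$ is $f_j$, and projection onto a convex set is a contraction. When the ideal run selects $j$, its output is therefore within $\epsilon d^{-1/2}\|G\|$ of $f_j$. Since $E\|G\|^2\le d$,
$$
\|[y]_B-f^\circ\|\ge\sigma_B,\qquad \big(E\|[y]_B-f^\circ\|^2\big)^{1/2}\le\sigma_B+2\epsilon.\tag{8}
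$$
Now $|\sigma_B-\sigma_*|\le t_B$, and the triangle inequality proves (2).

*The Gaussian approximation.* Start from $N^{-1/2}\xi^\top(y-\hat f)$. Replacing $\hat f$ by $f^\circ$ changes its law by at most $23\rho/\epsilon$ in $d_{BL}$. Replacing $y$ by $[y]_B$ costs at most $t_B$. Conditionally on $f^\circ$, the resulting law is within $(B+S)\gamma$ of $\mathcal N(0,\|[y]_B-f^\circ\|^2)$. By (8), replacing this standard deviation by $\sigma_B$ costs at most $2\epsilon$ on average. Replacing $\sigma_B$ by $\sigma_*$ costs at most $t_B$. The sum of these bounds is (3). ∎

### B.2 Proof of Theorem 2

Assumption 2 implies $\|y\|_N=O(1)$. Otherwise it would fail along a subsequence with $B_N=\|y\|_N^{1/2}$. Together with Assumption 1, it also gives $t_B\to0$ whenever $B\to\infty$.

*Case (a).* The map $f\mapsto f-[f]_B$ is a contraction in $\|\cdot\|_N$. Each $\dot h_l$ therefore inherits uniform square integrability and has bounded norm. Take $B=N^{1/4}$, let $\hat b$ minimize $\|\hat y-\hat Hb\|$, and set $\hat f=\hat H\hat b$. Let $\dot b$ minimize $\|y-\dot Hb\|$, and set $f^\circ=\dot H\dot b$.

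We have $E\|\hat y\|_N^2\le(1+K)\|y\|_N^2$, and
$$
\langle\hat h_l,\hat y\rangle-\langle\dot h_l,y\rangle=\langle\hat h_l-\dot h_l,\hat y\rangle+\langle\dot h_l,\hat y-[y]_B\rangle+\langle\dot h_l,[y]_B-y\rangle .
$$
The three terms are $o_p(1)$ by stability, Lemma A.2 and $t_B\to0$, respectively. The Gram matrices of $\hat H$ and $\dot H$ also differ by $o_p(1)$. Thus $\dot b=O(1)$ and $\hat b-\dot b=o_p(1)$. It follows that
$$
N^{-1/2}\xi^\top(\hat f-f^\circ)=N^{-1/2}\xi^\top(\hat H-\dot H)\hat b+N^{-1/2}\xi^\top\dot H(\hat b-\dot b)=o_p(1).
$$
Optimality of $\dot b$ and stability give (4). Take $s_N=\sigma_N$.

*Case (b).* Let $M_N(k)$ be the size of the net in Assumption 4(b). Clipping its elements, we may assume that their entries lie in $[-k,k]$. By a diagonal argument, there are integers $B=B_N\to\infty$ with $B^2M_N(B)/N\to0$. Under Assumption 3, we can also arrange that $B^2\gamma\to0$.

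Let $H_1,\ldots,H_M$ be the net for $k=B$. Run Algorithm 1 with
$$
C_j=\{H_jb:\|b\|_\infty\le B\},\qquad d=q,\qquad \epsilon=\rho^{1/2}.
$$
Then $\rho\to0$, and Theorem 1 gives $P(\hat f\ne f^\circ)\to0$. It also gives $\sigma_N\ge\sigma_*$ and $E\sigma_N\le\sigma_*+o(1)$. Hence $\sigma_N=\sigma_*+o_p(1)$. Take $s_N=\sigma_*$.

With probability tending to one, $\|b_N\|_\infty\le B$ and some $H_j$ is within $1/B$ of $[\hat H]_B$. On this event,
$$
\sigma_*\le\|y-\hat Hb_N\|+K^{1/2}\|b_N\|_1\Big\{B^{-1}+\max_l\|\hat h_l-[\hat h_l]_B\|_N\Big\}.\tag{9}
$$
The last term is $o_p(1)$ by Assumption 2, which proves (4).

*Case (c).* Choose $B\to\infty$ with $B^2/N\to0$ and, under Assumption 3, $B^2\gamma\to0$. Run Algorithm 1 with $d=q$, $\epsilon=\rho^{1/2}$ and the single model
$$
C(\hat H)=\{[\hat H]_Bb:\|b\|_\infty\le B\}.
$$
By Lemma A.5, with probability tending to one this run agrees with a run on $C(H^\circ)$ that uses the same auxiliary randomness.

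Conditionally on $H^\circ$, that model is fixed and $Z$ has its original distribution. Theorem 1 therefore supplies $f^\circ$ such that $(H^\circ,f^\circ)$ is independent of $Z$ and $P(\hat f\ne f^\circ)\to0$. As in case (b),
$$
\sigma_N=\operatorname{dist}\{y,C(H^\circ)\}+o_p(1).
$$
On the event that $\hat H=H^\circ$ and $\|b_N\|_\infty\le B$, this distance is bounded by the right side of (9). This proves (4).

*Normality.* For any fixed vectors $r$ and $r'$,
$$
W_1\big\{N^{-1/2}\xi^\top r,\ \mathcal N(0,\|r\|^2)\big\}\le2\|r-r'\|+\gamma\|r'\|_\infty .
$$
Apply this conditionally on $f^\circ$, with $r=y-f^\circ$. In cases (b) and (c), take $r'=[y]_B-f^\circ$. The bound is at most $2t_B+\gamma(B+qB^2)$, which tends to zero. In case (a), form $r'$ by clipping $y$ and each column of $\dot H$ at $\gamma^{-1/2}$. Since $\dot b$ is bounded, the bound again tends to zero.

The last assertion of the theorem follows because $\sigma_N-s_N=o_p(1)$ and $\hat\tau(\hat f)-\hat\tau(f^\circ)=o_p(N^{-1/2})$. ∎

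### B.3 Proof of Theorem 3

Write $W_i=2Z_i-1$. All control outcomes are zero. Units not used in a construction have zero outcomes and independent fair assignments. In both constructions the $W_i$ are centered and uncorrelated, and hence pairwise independent. Since $\xi_{i1}=W_i=-\xi_{i0}$, we have $K=2$. It suffices to prove (5) on average over a prior on $y$ that is independent of the assignment.

*Many models: $M\ge d$.* Let $n=4^l$ be the largest power of four not exceeding $\min(N,dM)$. Index $n$ units by $x=(x',x'')\in\mathbb F_2^l\times\mathbb F_2^l$, and put
$$
\chi_v(x)=(-1)^{v\cdot x},\qquad g(x)=(-1)^{x'\cdot x''}.
$$
Assign $W_x=s\chi_u(x)$, where $s\in\{-1,1\}$ and $u\in\mathbb F_2^{2l}$ are independent and uniform.

Distribute the $n$ vectors $g\chi_v$ among $M$ groups of size at most $d$, and let the models be their spans. Under the prior, $y(1)=\omega g\chi_v$, where the sign $\omega$ and the index $v$ are independent and uniform. Summing first over $x'$ gives
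$$
N\tau=\omega\sum_xg(x)\chi_v(x)=\omega n^{1/2}g(v).
$$

For fixed $(s,u)$, the map $(\omega,v)\mapsto(\omega s,v+u)$ is an involution preserving the prior. It multiplies $y(1)$ by $W$, so it leaves the observed data unchanged. It changes $N\tau$ by $\pm2n^{1/2}$ exactly when $g(v)g(v+u)=-s$. This event is invariant under the involution and has probability $1/2$.

On this event, any reported value has error at least $n^{1/2}/N$ for one of the two paired populations. Hence $N^{1/2}|\tilde\tau-\tau|\ge(n/N)^{1/2}$ with probability at least $1/4$. Since $n\ge\min(N,dM)/4$ and $d(d+M)\le2dM$, this proves (5).

*One large model.* Take $L$ disjoint $k\times k$ grids of units, where $Lk^2\le N$. In grid $l$, assign
$$
W_{lrc}=a_{lr}b_{lc},
$$
where all the $a_{lr}$ and $b_{lc}$ are independent uniform signs. The model consists of the additive treated outcomes
$$
y_{lrc}(1)=(\alpha_{lr}+\beta_{lc})/2,
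$$
and has dimension $L(2k-1)$.

Give the $2Lk$ coordinates of $\theta=(\alpha,\beta)$ independent densities $\psi^2$, where $\psi(x)=\cos(\pi x/2)1\{|x|\le1\}$. Denote the joint density by $h$. Under this prior, all outcomes lie in $[-1,1]$.

Fix the signs $a,b$. Put $S_l=\sum_ra_{lr}-\sum_cb_{lc}$, and let $s_l$ be its sign, with $s_l=1$ at zero. With $t=\pi^{-1}(2Lk)^{-1/2}$, define a shift $\delta$ of $\theta$ by
$$
\alpha_{lr}\mapsto\alpha_{lr}+ts_la_{lr},\qquad \beta_{lc}\mapsto\beta_{lc}-ts_lb_{lc}.
$$
A unit is treated exactly when $a_{lr}=b_{lc}$, so this shift leaves the observed data unchanged. It increases $N\tau$ by $tkU/2$, where $U=\sum_l|S_l|$.

The shift changes the prior only moderately. Indeed,
$$
\int\{\psi(x+t)-\psi(x)\}^2dx\le t^2\int\psi'(x)^2dx=\pi^2t^2/4 .
$$
The Hellinger affinity of $h(\theta)$ and $h(\theta+\delta)$ is therefore at least $(1-\pi^2t^2/8)^{2Lk}$. Their total variation distance is at most
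$$
\{1-(1-\pi^2t^2/8)^{4Lk}\}^{1/2}\le(Lk\pi^2t^2/2)^{1/2}=1/2 .
$$

Let $R(\theta)$ be the probability, given the signs, that $N|\tilde\tau-\tau|\ge tkU/4$. Whenever $\theta$ and $\theta+\delta$ both belong to the support of $h$, we have $R(\theta)+R(\theta+\delta)\ge1$. Consequently,
$$
2\int R(\theta)h(\theta)\,d\theta\ge\int\min\{h(\theta),h(\theta+\delta)\}\,d\theta\ge\frac12 .
$$

A sum of $n$ independent uniform signs has expected absolute value at least $(n/2)^{1/2}$ (Szarek, 1976). Thus $EU\ge Lk^{1/2}$, while $EU^2\le2L^2k$. The Paley-Zygmund inequality gives $P(U\ge Lk^{1/2}/2)\ge1/8$. Averaging over the signs, we obtain
$$
P\left\{N^{1/2}|\tilde\tau-\tau|\ge\frac{1}{8\sqrt2\,\pi}\left(\frac{Lk^2}{N}\right)^{1/2}\right\}\ge\frac1{32}.\tag{10}
$$

If $d>M$, take $L=1$ and $k=\min(\lceil d/2\rceil,\lfloor N^{1/2}\rfloor)$, and use this model for every $C_j$. Its dimension is at most $d$. Moreover, $k\ge\min(d,N^{1/2})/2$ and $d(d+M)\le2d^2$. Since $32\pi<101$, (10) implies (5).

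*Designs satisfying Assumption 3.* Suppose that $d/N^{1/2}\to\infty$. Take
$$
L=\min\big(\lfloor d^2/(4N)\rfloor,\lfloor N^{1/2}\rfloor\big),\qquad k=\lfloor(N/L)^{1/2}\rfloor .
$$
Then $L\to\infty$. For large $N$, the model has dimension at most $2(NL)^{1/2}\le d$, and $Lk^2\ge N/4$. Thus (10) again implies (5).

For $\|r\|_\infty\le1$, the variable $\xi^\top r$ is a sum of independent centered terms. Each grid contributes a bilinear form in signs with variance at most $4k^2$. Each remaining unit contributes a term bounded by two.

For independent uniform signs $\varepsilon_i$, we have $E(\sum_ic_i\varepsilon_i)^4\le3(\sum_ic_i^2)^2$. Applying this twice, with the Cauchy-Schwarz inequality, bounds the fourth moment of each bilinear form by nine times its squared variance. After scaling by $N^{-1/2}$, the fourth moments of all the terms therefore sum to at most $144/L+16/N$, which tends to zero.

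Now take any sequence of such vectors $r$ and any subsequence on which the variance converges. Lyapunov's theorem gives the corresponding Gaussian limit, and the case of limiting variance zero is immediate. Bounded second moments upgrade this to convergence in $W_1$. Hence $\gamma\to0$. ∎
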